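# WHEN LIPSCHITZ MAPPINGS WITH MAXIMAL CLARKE JACOBIANS ARE GENERIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borwein and Wang proved that, on a separable Banach space, the generic real function with derivatives in a weak* compact convex set $C$ has Clarke subdifferential $C$ everywhere. We extend this to mappings into $\mathbb R^m$, under a condition on $C$ that is automatic for $m=1$. On $\mathbb R^n$ we determine exactly the spaces $L$ of matrices for which the theorem holds whenever $\operatorname{span}(C-C)=L$. After inactive variables are removed, they are those whose gradient fields obey no mean value formula. The criterion is made algebraic when $\min\{m,n\}\le2$ and when $L$ is in general position. For $n=2$ we characterize the individual sets $C$.

## 1. Introduction and definitions

Let $E$ be a separable real Banach space and let $A\subset E$ be nonempty, bounded, open and convex. The space $\mathcal L=(E^*)^m$ of operators from $E$ to $\mathbb R^m$ carries its $w^*$ topology, and $a\otimes\xi$ is the operator $x\mapsto\xi(x)a$. A Lipschitz mapping $f:A\to\mathbb R^m$ has a Gâteaux derivative $Df$ outside a Haar-null set [8]. Its *Clarke Jacobian* is
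$$\partial f(x):=\overline{\operatorname{conv}}^{\,w^*}\{w^*\text{-}\lim Df(x_k)\mid x_k\to x\}.$$
This is Clarke's generalized Jacobian if $E=\mathbb R^n$, and the Clarke subdifferential if $m=1$ [9, 16].

Below, $C\subset\mathcal L$ is nonempty, $w^*$-compact and convex, with *direction space* $L:=\operatorname{span}(C-C)$. We give
$$\mathcal N_C:=\{f:A\to\mathbb R^m\text{ Lipschitz}\mid Df(x)\in C\text{ wherever it exists}\}$$
the uniform metric $\rho$. Call $C$ *attained* if some $f$ has $\partial f\equiv C$ on $A$, and *generically attained* if these $f$ form a residual subset of $\mathcal N_C$. Both properties are invariant under translation of $C$.

We call $C$ *thick* if there are a basis $a_1,\dots,a_m$ of $\mathbb R^m$, a nonempty $w^*$-compact convex $K\subset E^*$, an operator $Q$ and $\kappa>0$ such that $\hat K:=\sum_ja_j\otimes K$ satisfies
$$Q+\hat K\subset C,\qquad C-C\subset\kappa(\hat K-\hat K).$$
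Sets with nonempty norm interior are thick, and for $m=1$ every $C$ is thick.

Now let $E=\mathbb R^n$, with closed unit ball $B$, and give matrices the Frobenius inner product. A space $L\subset\mathbb R^{m\times n}$ is *reduced* if the kernels of its members meet in $\{0\}$ and their ranges span $\mathbb R^m$. Let $\mathcal G(L)$ be the space of fields $Du:B\to L$ with $u$ smooth near $B$. We call $L$ *focusing* if every finite $L$-valued Borel measure $\mu$ on $B$ that annihilates $\mathcal G(L)$ has $\mu(\{0\})=0$. Equivalently, there is no *mean value formula*
$$\langle Z,Du(0)\rangle=\int_{B\setminus\{0\}}\langle Du,d\nu\rangle\qquad(Du\in\mathcal G(L))$$
with $0\ne Z\in L$ and $\nu$ a finite measure. A subscript $\mathbb C$ denotes complexification.

Theorem 1 of Borwein and Wang [6] says that every $C$ is generically attained when $m=1$. For $m=2$ even a disc of diagonal matrices fails to be attained. Our purpose is to find the range of validity of their theorem for mappings.

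## 2. Main results

Four lemmas prepare the first theorem. The insensitivity to null sets in Lemma 1 is well known in finite dimensions; see [12].

**Lemma 1.** (i) *Let $U\subset A$ be open, $\ell$ a $w^*$-continuous linear functional on $\mathcal L$, and $c\in\mathbb R$. If $f$ is Lipschitz and $\ell(Df)\le c$ on $U$ outside a Haar-null set, then this holds at every point of $U$ where $Df$ exists. The property passes to Lipschitz uniform limits.*

(ii) *Each $f\in\mathcal N_C$ satisfies $f(x)-f(y)\in C(x-y)$, and $(\mathcal N_C,\rho)$ is complete.*

*Proof.* Let $H$ be Haar-null and $J:\mathbb R^k\to E$ linear. A probability measure vanishing on all translates of $H$ can be concentrated in any given ball. By Fubini's theorem, for a dense set of $x$ we have $x+Js\notin H$ for almost every $s$.

Write $\ell(P)=\sum_{j=1}^m(Pv_j)_j$ and $Js=\sum_js_jv_j$. For a smooth compactly supported probability density $\phi$ on $\mathbb R^m$, put
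$$I_rf(x):=-\frac1r\sum_j\int f_j(x+rJs)\,\partial_j\phi(s)\,ds$$
whenever $x+rJ(\operatorname{supp}\phi)\subset U$. For a dense set of such $x$, integration by parts gives $I_rf(x)=\int\ell(Df(x+rJs))\phi(s)\,ds\le c$. By continuity, $I_rf\le c$ wherever it is defined, and this passes to uniform limits. If $Df(x)$ exists, dominated convergence gives $I_rf(x)\to\ell(Df(x))$ as $r\downarrow0$. This proves (i).

Integration along segments gives $f(x+z)-f(y+z)\in C(x-y)$ for a dense set of small $z$, and hence for $z=0$. So $\mathcal N_C$ is equi-Lipschitz. It is closed under uniform limits by (i) and separation. □

If $0\in C\subset\mathbb R^{m\times n}$, part (ii) shows that members of $\mathcal N_C$ factor through the quotient by the common kernel of $L$. Up to constants, they take values in the span of the ranges. Thus, apart from the trivial case of singletons, assuming $L$ reduced loses no generality.

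**Lemma 2.** *Suppose that for all $x_0\in A$, all $\ell$ as above and all $c<\max_C\ell$, the mappings $g\in\mathcal N_C$ with $\ell(Dg)>c$ at points arbitrarily near $x_0$ are dense. Then $C$ is generically attained.*

*Proof.* Let $U$ run through a countable base of nonempty open subsets of $A$, let $\ell$ run through a countable norm dense subset of the predual $E^m$, and let $c<\max_C\ell$ be rational. The sets $\{f\in\mathcal N_C\mid\ell(Df)\le c\text{ on }U\}$ are closed by Lemma 1 and have empty interior.

Suppose $f$ avoids all of them. For each $x$ and each of these $\ell$, there are $x_k\to x$ with $\ell(Df(x_k))\to\max_C\ell$. Since $C$ is $w^*$-sequentially compact, $\partial f(x)$ and $C$ have the same support function. □

In the next two lemmas $E=\mathbb R^n$, and $0$ lies in the relative interior $\operatorname{ri}C$, so that $C\subset L$. Let $\mathcal S$ consist of the mappings $f$ smooth near $\bar A$ with $Df(\bar A)\subset\operatorname{ri}C$. This set is dense in $\mathcal N_C$: fix $z\in A$, replace $f$ by $f(z+\tau(\cdot-z))$ with $\tau<1$ close to $1$, and mollify.

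The use of annihilating measures in the next lemma comes from peak interpolation, as in Bishop [3].

**Lemma 3.** *Let $f\in\mathcal S$, $x_0\in A$ and $P\in\operatorname{ri}C$. If $V:=P-Df(x_0)$ lies in a focusing subspace $L_0\subset L$, then there are $g\in\mathcal S$ with $\rho(f,g)+|Dg(x_0)-P|$ arbitrarily small.*

*Proof.* Fix $\varepsilon>0$ and let $\chi_k(x)=\max\{0,1-k|x|\}$ for $k\ge1/\varepsilon$. If $\mu$ is $L_0$-valued and annihilates $\mathcal G(L_0)$, then
$$\int\langle\chi_kV,d\mu\rangle\to\langle V,\mu(\{0\})\rangle=0.$$
Hence $\chi_kV\to0$ weakly in the quotient of the space of continuous fields $B\to L_0$ by the closure of $\mathcal G(L_0)$. Mazur's theorem yields a convex combination $\chi$ of the $\chi_k$ and $Du\in\mathcal G(L_0)$ with $|Du-\chi V|\le\varepsilon$ on $B$. Normalize $u(0)=0$. Integration along rays gives $|u|\le\varepsilon(1+|V|)$.

Fix $r$ with $\bar A\subset x_0+rB$ and put $g=f+r\,u((\cdot-x_0)/r)$. Then $Dg(\bar A)\subset L$. As $\varepsilon\to0$, the values of $Dg$ approach uniformly the set $Df(\bar A)\cup[Df(x_0),P]$, which is a compact subset of $\operatorname{ri}C$. So $g\in\mathcal S$ for small $\varepsilon$, while $g\to f$ and $Dg(x_0)\to P$. □

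**Lemma 4.** *If $C$ is attained and $P,Q\in C$, there are mappings $u_k$, smooth near $B$, such that $Du_k(B)\subset C$, $Du_k(0)\to P$, and $u_k(y)\to Qy$ uniformly on $B$.*

*Proof.* The set $\Gamma$ of pairs $(P,Q)$ admitting such a sequence is closed and convex. Let $\partial f\equiv C$, let $Q=Df(x)$, and let $P=\lim Df(x_k)$ with $x_k\to x$. Choose $r_k\downarrow0$ with $|x_k-x|=o(r_k)$. As $f$ is differentiable at $x_k$, it has a mollification $f_k$ with $|f_k-f|\le r_k/k$ near $x$ and $|Df_k(x_k)-Df(x_k)|\le1/k$. The mappings
$$u_k(y)=\frac{f_k(x_k+r_ky)-f(x)}{r_k}$$
show that $(P,Q)\in\Gamma$. Since $\partial f(x)=C$, we get $C\times\{Df(x)\}\subset\Gamma$. The values $Df(x)$ have closed convex hull $C$, so $\Gamma=C\times C$. □

**Theorem 1.** (I) *On a separable Banach space, every thick set $C$ is generically attained.*

(II) *For a reduced space $L\subset\mathbb R^{m\times n}$ the following are equivalent:*

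- (i) *$L$ is focusing;*
- (ii) *every compact convex set with direction space $L$ is generically attained;*
- (iii) *every solid ellipsoid with direction space $L$ is attained.*

*Proof.* (a) *Proof of* (I). We verify the hypothesis of Lemma 2, taking $x_0=0$. Let $f\in\mathcal N_C$ and choose $P\in C$ with $\ell(P)>c$. Put
$$p(x)=\max_{\xi\in K}\xi(x),\qquad q(x)=p(-x),\qquad N=p+q.$$
Then $N$ is a continuous seminorm. By Lemma 1(ii) and thickness,
$$w(x):=f(0)+Px-f(x)=\sum_jw_j(x)a_j,\qquad|w_j|\le\kappa N.$$

Let $0<\eta<1$. Since $1/t$ is not integrable at $0$, there is a smooth $\theta:[0,\infty)\to[0,1]$, equal to $1$ near $0$ and to $0$ on $[\eta,\infty)$, with $|t\theta'(t)|\le\eta/(2\kappa)$. Define
$$g:=(1-\eta)\big(f+\theta(N)w\big)+\eta\Big(Q+\tfrac12(p-q)\sum_ja_j\Big).$$
This mapping is Lipschitz and $\rho(f,g)=O(\eta)$.

At a point where $f,p,q$ are Gâteaux differentiable, $\xi^+:=Dp$ and $\xi^-:=-Dq$ belong to $K$. The numbers $s_j:=(1-\eta)\theta'(N)w_j/\eta$ lie in $[-\frac12,\frac12]$, and
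$$Dg=(1-\eta)\big[(1-\theta(N))Df+\theta(N)P\big]+\eta\Big[Q+\sum_ja_j\otimes\big((\tfrac12+s_j)\xi^++(\tfrac12-s_j)\xi^-\big)\Big].$$
Both brackets belong to $C$, so $g\in\mathcal N_C$ by Lemma 1(i). At such points near $0$ we have $\ell(Dg)\ge(1-\eta)\ell(P)+\eta\min_C\ell$, which exceeds $c$ for small $\eta$.

(b) (i) *implies* (ii). Translate so that $0\in\operatorname{ri}C$. Given $c<\max_C\ell$, choose $P\in\operatorname{ri}C$ with $\ell(P)>c$. Lemma 3 with $L_0=L$ and the density of $\mathcal S$ verify the hypothesis of Lemma 2.

(c) (ii) *implies* (iii), by Baire's theorem.

(d) (iii) *implies* (i). Suppose $\mu$ annihilates $\mathcal G(L)$ and $Z:=\mu(\{0\})\ne0$. For each $y\neq0$, the set $\{V\in L\mid Vy=0\}$ is a proper subspace of $L$. By Fubini's theorem there is $V\in L$ such that
$$\langle V,Z\rangle\ne0,\qquad Vy\neq0\quad\text{for }|\mu|\text{-almost every }y\ne0.$$
Choose ellipsoids $C_k\subset L$, centred at $0$ and with direction space $L$, that contain $V$ and lie within $1/k$ of $[-V,V]$. Lemma 4, with $P=V$ and $Q=0$, gives $u_k$ with
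$$Du_k(B)\subset C_k,\qquad|Du_k(0)-V|\le1/k,\qquad|u_k|\le1/k\text{ on }B.$$
Put $W_k(y)=\int_0^1Du_k(ty)\,dt\in C_k$. Each field $Du_k(t\,\cdot)$ belongs to $\mathcal G(L)$, so $\int\langle W_k,d\mu\rangle=0$.

Now $W_k(y)$ is within $1/k$ of a multiple of $V$, and $W_k(y)y=u_k(y)-u_k(0)\to0$. Hence $W_k(y)\to0$ whenever $Vy\ne0$. Since $W_k(0)\to V$, dominated convergence gives $\langle V,Z\rangle=0$, a contradiction. □

**Corollary 1.** *Give $\mathbb R^m$ any norm. Let $S\subset E$ and $S'\subset\mathbb R^m$ be closed convex cones, with $S'$ pointed and of nonempty interior. Among nonexpansive mappings with $f(y)-f(x)\in S'$ whenever $y-x\in S$, the generic one satisfies*
$$\partial f\equiv C:=\{P\mid\|P\|\le1,\ PS\subset S'\}.$$

*Proof.* The mappings in question form $\mathcal N_C$. Let $K=\{\xi\in E^*\mid\|\xi\|\le1,\ \xi\ge0\text{ on }S\}$, and choose a basis $a_j\in S'$ with $\sum\|a_j\|\le1$. Then $\hat K\subset C$. Each coordinate functional of this basis is a difference of two functionals $b$ that are nonnegative on $S'$, and $b\circ P\in\|b\|K$ for $P\in C$. So $C$ is thick. □

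For $m=1$, part (I) is the theorem of Borwein and Wang. The later scalar theory treats variable constraints and the dual ball of a nonseparable space [5], porosity [7], and linear structure [10]. We do not pursue those refinements.

For mappings, Kirchheim, Spadaro and Székelyhidi [14] studied typical nonexpansive maps between Euclidean spaces. The case $S=\{0\}$ of Corollary 1 can also be deduced from Dymond and Maleva [11, Theorem 1.1]. Step (a) uses a radial interpolation, as they do; the term $p-q$ removes the need for an interior point. For arbitrary sets of matrices, the closest result concerns a single point.

**Proposition 1** (Bartl and Fabian [2]). *Every nonempty compact convex $C\subset\mathbb R^{m\times n}$ equals $\partial f(0)$ for some Lipschitz $f:\mathbb R^n\to\mathbb R^m$.*

Part (II) identifies the obstruction that appears when equality is required at every point. To put it in algebraic form, consider two conditions on $L$.

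- **(R)** For every finite $F\subset\mathbb R^n\setminus\{0\}$, the space $L$ is spanned by its rank-one members $W$ with $Wy\ne0$ for all $y\in F$.
- **(T)** $L_{\mathbb C}v=\mathbb C^m$ for every nonzero $v\in\mathbb C^n$.

Condition (T) says that $L_{\mathbb C}$ is *transitive*, or equivalently that $(L^\perp)_{\mathbb C}$ contains no rank-one matrix; see [1].

Fix a smooth radial probability density supported in the unit disc. For $0\ne v\in\mathbb C^n$, let $\sigma_v$ be its image under $s\mapsto s_1\operatorname{Re}v+s_2\operatorname{Im}v$. This is a symmetric measure without atoms, supported in $|v|B$. Write $\partial_v=\sum_jv_j\partial_j$.

**Lemma 5.** *If $w$ is smooth and $\partial_vw=0$ near $x+|v|B$, then $w(x)=(\sigma_v*w)(x)$.*

*Proof.* The function $w(x+s_1\operatorname{Re}v+s_2\operatorname{Im}v)$ is holomorphic in $s_1+is_2$. □

The next lemma is a standard fact about matrix pencils.

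**Lemma 6.** *Let the matrix $\Lambda(z)$ depend linearly on $z\in\mathbb C^2$ and be injective for $z\ne0$. Suppose $q(z)\in\operatorname{ran}\Lambda(z)$ for infinitely many pairwise independent $z$. If $q$ is constant, then $q=0$. If $q$ is linear, then $q(z)=\Lambda(z)M$ for a fixed $M$.*

*Proof.* The inclusion is expressed by the vanishing of minors, which are binary forms. It therefore holds for all $z\ne0$. By Cramer's rule, the solution $M(z)$ of $\Lambda(z)M(z)=q(z)$ is holomorphic on $\mathbb C^2\setminus\{0\}$, so it is entire by Hartogs' theorem. It is homogeneous of degree $-1$ or $0$, respectively, and hence zero or constant. □

**Theorem 2.** *Let $L\subset\mathbb R^{m\times n}$ be reduced. Then*
$$\text{(R)}\ \Longrightarrow\ L\text{ is focusing}\ \Longrightarrow\ \text{(T)}.$$
*If $\min\{m,n\}\le2$, the three conditions are equivalent.*

*Proof.* (a) Assume (R). Let $\mu$ annihilate $\mathcal G(L)$ and put $Z=\mu(\{0\})$. If $a\otimes\xi\in L$, then $e^{-k(\xi\cdot x)^2}a\otimes\xi$ belongs to $\mathcal G(L)$. Letting $k\to\infty$ gives $\langle a\otimes\xi,\mu(\xi^\perp)\rangle=0$. Consequently $|\mu|(\xi^\perp\setminus\{0\})>0$ for every $\xi$ in
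$$\Xi:=\{\xi\mid a\otimes\xi\in L\text{ and }\langle a\otimes\xi,Z\rangle\ne0\text{ for some }a\}.$$
This set is semialgebraic, hence a finite union of connected analytic manifolds [4, Proposition 2.9.10].

Suppose one of these manifolds lies in no hyperplane through $0$. Then for each $y\ne0$ we have $\xi\cdot y\ne0$ at almost all its points $\xi$. Fubini's theorem gives one with $|\mu|(\xi^\perp\setminus\{0\})=0$, which is impossible. So $\Xi\subset\bigcup_{y\in F}y^\perp$ for a finite set $F$ of nonzero vectors, and (R) gives $Z=0$.

(b) If (T) fails, then $b^TLv=0$ for nonzero complex $b,v$ with $|v|<1$. For $Du\in\mathcal G(L)$ we get $\partial_v(b^TDu)=0$, so $b^TDu(0)=\int b^TDu\,d\sigma_v$ by Lemma 5. As $L$ is reduced, the real or imaginary part of some entry of $W\mapsto b^TW$ is a nonzero functional on $L$. Thus there is a mean value formula.

(c) Assume (T) and $\min\{m,n\}\le2$. If $m=1$ or $n=1$, then $L$ is the whole space and (R) is clear. Otherwise fix $F$, and let $Z\in L$ be orthogonal to all the matrices named in (R). It suffices to show that $Z\in L^\perp$.

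If $n=2$, let $\Lambda(\xi)M=M\xi$ for $M\in(L^\perp)_{\mathbb C}$. By (T), this is injective for $\xi\ne0$. For real $a,\xi$, we have $a\otimes\xi\in L$ exactly when $a\perp L^\perp\xi$. Hence $Z\xi\in L^\perp\xi$ for all but finitely many real directions $\xi$, and Lemma 6 gives $Z\in L^\perp$.

If $m=2$, use $\Lambda(a)M=M^Ta$ instead. Now $a\otimes\xi\in L$ exactly when $\xi\in\Xi_a:=(\Lambda(a)L^\perp)^\perp$. By the constant case of Lemma 6, $F$ misses $\Lambda(a)L^\perp$ for all but finitely many real directions $a$. For such $a$, the vectors orthogonal to no member of $F$ are dense in $\Xi_a$. Hence $Z^Ta\in\Lambda(a)L^\perp$, and the linear case gives $Z\in L^\perp$. □

For spaces in general position, the answer is explicit in all dimensions.

**Corollary 2.** *Let $m,n\ge2$ and $1\le d\le mn$. Outside a proper algebraic subset of the Grassmannian of $d$-dimensional spaces $L\subset\mathbb R^{m\times n}$, the following are equivalent:*

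- (i) *every compact convex set with direction space $L$ is generically attained;*
- (ii) *$d\ge(m-1)(n-1)+2$ and $L$ contains a rank-one matrix.*

*Proof.* Write $Du\in L$ as $\mathcal A(D)u=0$, where $\mathcal A(\xi)a$ is the projection of $a\otimes\xi$ on $L^\perp$. If $L$ has no rank-one member, this system is elliptic. Its solutions are then smooth, and (i) fails.

Let $\Sigma\subset\mathbb P(L_{\mathbb C})$ be the variety of rank-one matrices, a linear section of the Segre variety, and put $e=d-1-(m-1)(n-1)$. For general $L$, the variety $\Sigma$ is empty if $e<0$ and finite if $e=0$. If $e\ge1$, it is smooth, irreducible and contained in no hyperplane of $\mathbb P(L_{\mathbb C})$, by Bertini's theorem and [13, Proposition 18.10]. If $e\ge0$, then $d\ge\max\{m,n\}$, so a general $L$ is reduced.

Suppose $e\ge1$ and $\Sigma$ has a real point. By smoothness and irreducibility, its real points are Zariski dense. For $y\ne0$ and $0\ne Z\in L$, the conditions $Wy\ne0$ and $\langle W,Z\rangle\ne0$ define nonempty Zariski open subsets of $\Sigma$. Finitely many such sets have a common real point. This proves (R), and hence (i).

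Suppose $e=0$. The common complex zeros of the $m\times m$ minors of $\mathcal A(\xi)$ form finitely many lines. By the Nullstellensatz, the ideal of these minors contains a product $\prod_{i=1}^r(v_i\cdot\xi)$ of nonzero linear forms, and we may take $\sum|v_i|<1$. By Cramer's rule, $\partial_{v_1}\cdots\partial_{v_r}Du=0$ for $Du\in\mathcal G(L)$. Applying Lemma 5 once for each factor, we find that
$$(\delta_0-\sigma_{v_1})*\cdots*(\delta_0-\sigma_{v_r})*Du$$
vanishes at $0$. The measure here is $\delta_0$ plus a measure without atoms. So $L$ is not focusing, and (i) fails by Theorem 1. □

A space that is not focusing may still carry some attained sets. On planar domains we can describe all of them.

**Theorem 3.** *If a compact convex set $C\subset\mathbb R^{m\times n}$ with direction space $L$ is attained, it has the following exchange property.*

**(X)** *For all $P,Q\in C$ and $0\ne v\in\mathbb C^n$, there is $R\in C$ with $Rv=Qv$ and $(R-P)\mathbb C^n\subset L_{\mathbb C}v$.*

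*If $n=2$, then $C$ is attained if and only if it is generically attained, and this holds if and only if it satisfies* (X).

*Proof.* We may assume $0\in\operatorname{ri}C$.

(a) *Necessity.* Take $|v|<1$ and $u_k$ as in Lemma 4. Let $R$ be a cluster point of $R_k:=\int Du_k\,d\sigma_v\in C$. Integration by parts on the disc and the uniform convergence of $u_k$ give $R_kv\to Qv$. If $b\in\mathbb C^m$ and $b^TLv=0$, Lemma 5 gives $b^TR_k=b^TDu_k(0)\to b^TP$. This proves (X).

(b) *The structure of $L$.* Now let $n=2$ and assume (X). We may suppose that the ranges of the members of $L$ span $\mathbb R^m$. If $\operatorname{Re}v$ and $\operatorname{Im}v$ are independent, then $Rv=Qv$ forces $R=Q$, so $L_{\mathbb C}v=\mathbb C^m$. The failure of this last equality is expressed by the vanishing of binary forms. It therefore fails only on the multiples of finitely many pairwise independent real unit vectors $v_1,\dots,v_k$.

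Put $Y_i=Lv_i$, and let $\xi_i$ be a unit vector orthogonal to $v_i$. Evaluation at $v_i$ shows that
$$a\otimes\xi_j\in L,\ j\ne i\quad\Longrightarrow\quad a\in Y_i.\tag{1}$$
Given $P,Q\in\operatorname{ri}C$, apply (X) to $P/\tau$, $Q/\tau$ and $v_i$, with $\tau<1$ close to $1$. After multiplying by $\tau$, we obtain $a\in\mathbb R^m$ with
$$Q+a\otimes\xi_i\in\operatorname{ri}C,\qquad\operatorname{ran}(Q+a\otimes\xi_i-P)\subset Y_i.\tag{2}$$
Taking $Q=0$ and scaling, we find for each $W\in L$ vectors $a_i$ with
$$a_i\otimes\xi_i\in L,\qquad\operatorname{ran}(W-a_i\otimes\xi_i)\subset Y_i.\tag{3}$$
Let $Y=\bigcap_iY_i$, with $Y=\mathbb R^m$ if $k=0$, and let $L_0=\{W\in L\mid\operatorname{ran}W\subset Y\}$. By (1) and (3), $W=W_0+\sum_ia_i\otimes\xi_i$ with $W_0\in L_0$.

(c) *The space $L_0$ is focusing.* This is trivial if $Y=\{0\}$. Otherwise let $y\in Y_{\mathbb C}$ and $0\ne v\in\mathbb C^2$. Then $y\in L_{\mathbb C}v$, so the complexified decomposition gives
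$$y=W_0v+\sum_i(\xi_i\cdot v)a_i.$$
If $\xi_i\cdot v\ne0$, this equation and (1) give $a_i\in(Y_i)_{\mathbb C}$. Using (1) again, $a_i\otimes\xi_i\in(L_0)_{\mathbb C}$. Thus $y\in(L_0)_{\mathbb C}v$. As a space of operators from $\mathbb R^2$ to $Y$, therefore, $L_0$ is reduced and satisfies (T). Theorem 2 applies.

(d) *Correction along a line.* Suppose $0\in A$, and fix $f\in\mathcal S$, $P\in\operatorname{ri}C$ and $i$. Write $v=v_i$ and $\xi=\xi_i$. We claim that arbitrarily near $f$ there is $g\in\mathcal S$ such that $Dg(0)-Df(0)$ has the form $a\otimes\xi$ and $\operatorname{ran}(Dg(0)-P)\subset Y_i$.

Let $I=\{s\mid sv\in\bar A\}$. Since $\partial_vf$ takes values in $Y_i$, the matrix $Df(sv)-Df(0)$ has range in $Y_i$ for $s\in I$. Consider the affine space
$$\mathcal H=\{a\mid a\otimes\xi\in L,\ \operatorname{ran}(Df(0)+a\otimes\xi-P)\subset Y_i\}.$$
By (2), for each $s\in I$ some $a\in\mathcal H$ satisfies $Df(sv)+a\otimes\xi\in\operatorname{ri}C$. This condition is convex in $a$ and open in $I\times\mathcal H$. A partition of unity and polynomial approximation give a polynomial $a:\mathbb R\to\mathcal H$ that satisfies it throughout $I$. Its derivatives take values in $Y_i$.

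By (3), there is a linear map $J:Y_i\to Y_i$ with $y\otimes v+Jy\otimes\xi\in L$ for all $y\in Y_i$. Let $\phi_0:\mathbb R\to[0,1]$ be smooth, supported in $[-\varepsilon,\varepsilon]$, with $\phi_0(0)=1$. Put $\phi_{j+1}(t)=\int_0^t\phi_j$ and define the finite sum
$$u(sv+t\xi):=\phi_1(t)a(s)+\sum_{j\ge1}\phi_{j+1}(t)J^ja^{(j)}(s).$$
Then $y:=\partial_su$ takes values in $Y_i$ and vanishes for $t=0$. Moreover $\partial_tu=\phi_0a+Jy$, so
$$Du=\phi_0(t)\,a(s)\otimes\xi+(y\otimes v+Jy\otimes\xi)\in L.$$
Both $u$ and $y$ are $O(\varepsilon)$ on $\bar A$. As $\varepsilon\to0$, the values of $D(f+u)$ on $\bar A$ therefore approach uniformly the set
$$Df(\bar A)\cup\{Df(sv)+\lambda a(s)\otimes\xi\mid s\in I,\ 0\le\lambda\le1\},$$
which is a compact subset of $\operatorname{ri}C$. So $g=f+u$ proves the claim for small $\varepsilon$.

(e) *Conclusion.* Given $x_0\in A$, translate it to $0$ and apply (d) for $i=1,\dots,k$ in turn. By (1), later corrections preserve the inclusions already obtained. We reach $g\in\mathcal S$, arbitrarily near $f$, with $P-Dg(0)\in L_0$. By (c), Lemma 3 applies to $g$, and Lemma 2 finishes the proof. □

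**Corollary 3.** *Let $\min\{m,n\}\le2$. Suppose $C$ is strictly convex in its affine hull and $L$ is reduced. Then $C$ is generically attained if* (T) *holds, and is not attained otherwise.*

*Proof.* The first assertion follows from Theorems 1 and 2. Suppose $C$ is attained and $v\ne0$. Some real linear function of $Pv$ is nonconstant on $C$; let $Q$ be its unique maximizer. In (X) we must have $R=Q$. Thus $(Q-P)\mathbb C^n\subset L_{\mathbb C}v$ for every $P\in C$, which gives (T). □

**Example 1.** By Theorem 3, a two-dimensional compact convex set of diagonal $2\times2$ matrices is attained exactly when it is a product of two intervals. A three-dimensional compact convex set of upper triangular $2\times2$ matrices is attained exactly when its projection on the diagonal is such a product.

**Example 2.** A reduced space spanned by a connected analytic family of rank-one matrices satisfies (R), since each condition $Wy\ne0$ holds on a dense open set of parameters. This covers the symmetric matrices and, for $n\ge2$, the trace-free matrices.

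For $n\ge3$ it also covers the symmetric matrices $H$ with
$$\tau(H):=H_{00}-\sum_{j=1}^{n-1}H_{jj}=0.$$
These are spanned by the matrices $\xi\otimes\xi$ with $\xi=(|\zeta|,\zeta)\ne0$, because a quadratic form vanishing on the light cone is a multiple of the Lorentz form. Here $Du\in L$ forces $u$ to solve the wave equation. So genericity holds although no nonzero compactly supported perturbation exists.

**Example 3.** Neither implication of Theorem 2 can be reversed in general. The trace-free symmetric $3\times3$ matrices satisfy (T), since $b\otimes v+v\otimes b$ is never a scalar matrix for nonzero $b,v\in\mathbb C^3$. Their gradient fields are harmonic, so this space is not focusing.

For the other implication, let $L\subset\mathbb R^{10\times5}$ consist of the stacked pairs $(H,H')$ of symmetric $5\times5$ matrices with
$$\tau(H)=0,\qquad\tau(H')=H_{00}.$$
This space is reduced. A rank-one member has the form $(\alpha\,\xi\otimes\xi,\beta\,\xi\otimes\xi)$ with $\xi\ne0$. If $\alpha\ne0$, the equations give $\tau(\xi\otimes\xi)=0$ and $\xi_0=0$, which is impossible. Thus the rank-one members span only the half of $L$ where $H=0$.

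Nevertheless $L$ is focusing. For real $\gamma\in C_c^\infty(\mathbb R^4\setminus\{0\})$, the function
$$\psi(x)=\int\cos\big(x\cdot(|\zeta|,\zeta)\big)\gamma(\zeta)\,d\zeta$$
solves the wave equation. The cone has three nonzero principal curvatures, so all derivatives of $\psi$ are $O(|x|^{-3/2})$ by Littman's estimate [15]. The mappings
$$u=\big(\nabla\psi,\nabla(\tfrac12x_0\partial_0\psi)\big)\qquad\text{and}\qquad u=(0,\nabla\psi)$$
therefore satisfy $Du\in L$ and $Du\to0$ at infinity. By Example 2, the matrices $D^2\psi(0)$ span the symmetric matrices with $\tau=0$, so the values $Du(0)$ span $L$. Testing an annihilating measure $\mu$ with $Du(k\,\cdot)$ and letting $k\to\infty$ gives $\mu(\{0\})=0$.

Hence every convex body in $L$ is generically attained, even though $L$ is not spanned by rank-one matrices.

We leave open the description of all individual attained sets when $n\ge3$ and the direction space is not focusing.
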